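\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\TV{d_{\operatorname{TV}}}
\def\kl{D_{\operatorname{KL}}}

\title{A short proof of the detection threshold\\ for weighted hidden cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of testing whether a complete graph on $n$ vertices,
with independent edge weights of law $P$, hides $k$ vertices joined by weights
of another law $Q$. Chatterjee et al.\ bounded the critical value of $k$ from
above using the Kullback--Leibler divergence, and from below using the
$\chi^2$-divergence. We prove both bounds in about a page, including the
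combinatorial estimate that their proof quotes from random graph theory. The
same argument closes the gap between the bounds: under their assumptions, there
is a sharp transition at $2\log n/\kl(Q\|P)$. The additive constant in their
lower bound is too large when $Q$ is $P$ conditioned on an event of probability
greater than $1/2$. In that case we obtain the best possible constant, and in
all other cases we prove their theorem as stated.
\end{abstract}

\section{Introduction}

A clique planted in the Erd\H{o}s--R\'enyi graph $\mathcal G(n,p)$ becomes
detectable when its size passes the clique number of the graph, which is about
$2\log_{1/p}n$. The laborious part of this fact is an estimate for a sum over
the possible overlaps of two cliques.

Chatterjee, Huang, Karmakar, Vinay Kumar, Lugosi, Malhotra, Mandal, and
Tarafdar \cite{source} studied a weighted version, in which the edge weights
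have law $Q$ inside the hidden set and law $P$ elsewhere. Their main result
\cite[Theorem 3.4]{source} has two parts. To show that large sets can be
detected, they construct a scan test and bound its two errors. To show that
small sets cannot, they expand the second moment of the likelihood ratio, arrive
at the classical overlap sum, and cite \cite{Bol} for its limit.

This note gives a simpler and self-contained proof, in which the likelihood
ratio is studied with the hidden set held fixed.
\begin{itemize}
\item \textbf{Detection.} We keep a single term of the likelihood ratio and
apply the law of large numbers. No test has to be constructed or analyzed.
\item \textbf{Impossibility.} One inequality,
$\binom ni\ge\binom nk^{i/k}$, eliminates $n$ from the intermediate terms of the
overlap sum and makes them symmetric under $i\leftrightarrow k-i$. Large
overlaps then need no separate treatment, and a single geometric series
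finishes the proof.
\item \textbf{The sharp threshold.} The argument works for any moment of order
$1+t\in(1,2]$. Taking $t$ small answers the first open question in
\cite[Section 5]{source}, with no truncation of the likelihood ratio.
\end{itemize}

Section \ref{sec:related} discusses earlier work. The results are stated in
Section \ref{sec:results} and proved in Section \ref{sec:proofs}, and Section
\ref{sec:conc} mentions what remains open. The Appendix records the standard
facts about testing that we use.

We write $[n]=\{1,\dots,n\}$, and $E(U)$ for the set of edges with both ends in
$U\subseteq[n]$. Empty products equal $1$, logarithms without a base are
natural, and $a_n\sim b_n$ means $a_n/b_n\to1$.

\section{Related work}
\label{sec:related}

Hidden cliques were introduced by Jerrum \cite{Jer} and Ku\v{c}era \cite{Kuc}.
The clique number of $\mathcal G(n,p)$ had been located earlier, by the second
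moment method, in the work of Matula \cite{Mat} and of Bollob\'as and Erd\H{o}s
\cite{BE}. The usual treatments, such as \cite[Chapter 11]{Bol}, examine how the
summands vary with the overlap and estimate the two ends of the range
separately. That the ends dominate is thus classical. Our symmetrization is a
short way of proving it.

Arias-Castro and Verzelen \cite{ACV} express the detection threshold for an
unweighted clique through the expected number of $k$-cliques, and our
Proposition \ref{prop:optimal} is that same first moment bound. Sharp detection
boundaries for Gaussian submatrices were found by Butucea and Ingster \cite{BI},
and for dense subgraphs in \cite{ACV}, using the second moment of a truncated
likelihood ratio. For general pairs of distributions, Brennan, Bresler, and
Huleihel \cite{BBH} study detection, while Hajek, Wu, and Xu \cite{HWX} and Hou
and Liu \cite{HL} obtain recovery thresholds in terms of the Kullback--Leibler
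divergence. The last of these papers also uses R\'enyi divergences of order
close to one.

The probabilistic ideas below are borrowed from branching processes, with the
hidden set in the role of the spine. Changing the measure and keeping only the
contribution of the spine follows Lyons, Pemantle, and Peres \cite{LPP}.
Bounding a moment of order $1+t$ by conditioning on the spine, and then using
Jensen's inequality and the subadditivity of $x^t$, follows Hardy and Harris
\cite[Section 2.3]{HH}. Hayashi \cite{Hay} uses moments of order $1+t$ in a
similar way to bound relative entropies.

\section{Problem setting and main results}
\label{sec:results}

Fix distributions $P\ne Q$ on the real line such that $Q$ has a density $f$ with
respect to $P$, and let $1\le k=k_n\le n$. We observe a weight $X_e$ on each edge
of the complete graph on $[n]$. Under $\P_0$, the weights are independent with
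law $P$. Under $\P_1$, a $k$-set $S$ is first drawn uniformly. Given $S$, the
weights are independent, with law $Q$ on $E(S)$ and law $P$ elsewhere. A test
$T$ has risk $R(T)=\P_0(T=1)+\P_1(T=0)$, and $T^*$ denotes a test of least risk.

For $0<t\le1$, put
\[
D=\kl(Q\|P)=\int\log f\,dQ,\qquad
\rho_t=\Big(\int f^t\,dQ\Big)^{1/t},\qquad
\rho=\rho_1=1+\chi^2(Q\|P).
\]
Thus $\log\rho_t$ is the R\'enyi divergence of order $1+t$, and Jensen's
inequality gives $0<D\le\log\rho_t\le\log\rho$. For $r>1$, let
\[
\omega_n(r)=2\log_r n-2\log_r\log_r n+2\log_r(e/2)+1 .
\]

\begin{thm}\label{thm:main}
Let $t\in(0,1]$ be such that $\rho_t<\infty$, and let $\epsilon>0$.
\begin{itemize}
\item[(a)] If $k_n\ge(2+\epsilon)\log n/D$, then $R(T^*)\to0$.
\item[(b)] If $k_n\le\omega_n(\rho_t)-\epsilon$, then $R(T^*)\to1$.
\end{itemize}
\end{thm}

The assumption in \cite[Theorem 3.4]{source} is $\rho<\infty$, which allows
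every $t\in(0,1]$. Part (a) above is part (a) of that theorem. Part (b) gives
the $\chi^2$ bound when $t=1$, and for small $t$ it matches part (a).

\begin{cor}\label{cor:sharp}
Suppose that $\rho_t<\infty$ for some $t\in(0,1]$, and let $\epsilon>0$. If
$k_n\le(2-\epsilon)\log n/D$, then $R(T^*)\to1$.
\end{cor}

Part (b) of \cite[Theorem 3.4]{source} is written with a different additive
constant. It asserts that $R(T^*)\to1$ whenever, for some $\epsilon>0$,
\begin{equation}\label{eq:printed}
k_n\le\big\lfloor 2\log_\rho n-2\log_\rho\log_\rho n-1+2\log_\rho e-\epsilon\big\rfloor
=\big\lfloor\omega_n(\rho)+\gamma-\epsilon\big\rfloor ,
\end{equation}
where $\gamma=2\log_\rho2-2$. The next two results determine exactly when this
assertion holds.

\begin{cor}\label{cor:printed}
Suppose that $\rho<\infty$ and that $Q$ is not of the form $P(\,\cdot\mid A)$
with $P(A)>1/2$. Then \eqref{eq:printed} implies $R(T^*)\to1$.
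\end{cor}

\begin{prop}\label{prop:optimal}
Let $Q=P(\,\cdot\mid A)$ with $0<P(A)<1$, so that $\rho=1/P(A)$. If
$k_n=\lfloor\omega_n(\rho)+c\rfloor$ with $c>0$, then $\liminf_n R(T^*)=0$.
\end{prop}

When $P(A)>1/2$ we have $\gamma>0$, and the choice $c=\epsilon=\gamma/2$ shows
that \eqref{eq:printed} does not imply $R(T^*)\to1$. So the exception in
Corollary \ref{cor:printed} is necessary. For the excluded pairs, Theorem
\ref{thm:main}(b) with $t=1$ gives the corrected statement, and by Proposition
\ref{prop:optimal} its additive constant cannot be increased.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The likelihood ratio is
\[
L=\frac{d\P_1}{d\P_0}=\binom nk^{-1}\sum_{|S|=k}L_S,
\qquad\text{where}\qquad L_U=\prod_{e\in E(U)}f(X_e).
\]
Relabeling the vertices does not change $L$. We may therefore compute its law
under $\P_1$ with the hidden set fixed to be $K=[k]$, and we write $\E_K$ for the
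corresponding expectation.

\medskip\noindent\textit{Part (a).}
Keeping only the term $S=K$ of $L$ in the risk formula \eqref{eq:risk} gives
\begin{equation}\label{eq:upper}
R(T^*)=\E_K\min\{1,1/L\}\le\E_K\min\Big\{1,\binom nk\Big/L_K\Big\}.
\end{equation}
Here $k\to\infty$, and $\log L_K$ is a sum of $\binom k2$ i.i.d.\ variables with
mean $D$. Hence $k^{-2}\log L_K\to D/2$ in probability, whereas
$k^{-2}\log\binom nk\le(\log n)/k\le D/(2+\epsilon)$. So $\binom nk/L_K\to0$ in
probability, and $R(T^*)\to0$.

\medskip\noindent\textit{Part (b).}
Write $r=\rho_t$ and $\mu_i=\binom ni r^{-\binom i2}$. Condition on the weights
in $E(K)$. The remaining factors $f(X_e)$ are independent with mean $1$, so $L_S$
has conditional mean $L_{S\cap K}$. A given $i$-set is contained in a fraction
$\binom ki/\binom ni$ of all $k$-sets, and therefore
\[
\E_K\big[L\mid (X_e)_{e\in E(K)}\big]
\le\sum_{i=0}^k\ \sum_{U\subseteq K,\,|U|=i}\frac{\binom ki}{\binom ni}\,L_U .
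\]
Raise this to the power $t$ and take expectations, using Jensen's inequality on
the left and $(\sum a_j)^t\le\sum a_j^t$ on the right. Since
$\E_KL_U^t=r^{t\binom i2}$, we get
$\E_KL^t\le1+\sum_{i=1}^k\binom ki^{1+t}\mu_i^{-t}$. Pinsker's inequality
\eqref{eq:pinsker} and $\log x\le x-1$ now yield
\begin{equation}\label{eq:lower}
2t\big(1-R(T^*)\big)^2\le\E_K\log(L^t)\le\E_KL^t-1
\le\sum_{i=1}^k\binom ki^2\mu_i^{-t}.
\end{equation}

The last sum increases with $k$, so it suffices to show that it tends to $0$ for
$k=\lfloor\omega_n(r)-\epsilon\rfloor$. For any $k=\omega_n(r)+O(1)$, the relation
$(k!)^{1/k}\sim k/e$ gives
\begin{equation}\label{eq:stirling}
\binom nk^{1/k}\sim\frac{en}{2\log_rn}=r^{(\omega_n(r)-1)/2},
\qquad\text{that is,}\qquad
\mu_k^{1/k}\sim r^{(\omega_n(r)-k)/2}.
\end{equation}
For our $k$, then, $\mu_k\to\infty$, and the term $i=k$ in \eqref{eq:lower} tends
to $0$.

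Next, $\binom ni^{1/i}$ decreases with $i$, being the geometric mean of the first
$i$ terms of the decreasing sequence $\frac n1,\frac{n-1}2,\frac{n-2}3,\dots$.
As soon as $\mu_k\ge1$, it follows that for $1\le i\le k$,
\[
\binom ni\ge\binom nk^{i/k}\ge r^{i(k-1)/2},
\qquad\text{and so}\qquad
\mu_i\ge r^{i(k-i)/2}.
\]
This bound, like $\binom ki$, is symmetric under $i\leftrightarrow k-i$. Hence
\[
\sum_{i=1}^{k-1}\binom ki^2\mu_i^{-t}
\le2\sum_{1\le i\le k/2}\binom ki^2r^{-ti(k-i)/2}
\le2\sum_{i\ge1}\big(k^2r^{-tk/4}\big)^i\longrightarrow0,
\]
because $r>1$ and $k\to\infty$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sharp}}

\begin{proof}
As $s\downarrow0$, the function $(f^s-1)/s$ decreases to $\log f$, and it is
$Q$-integrable for $s\le t$. By monotone convergence,
\[
D\le\log\rho_s\le\int\frac{f^s-1}{s}\,dQ\longrightarrow D .
\]
Fix $s$ with $2/\log\rho_s>(2-\epsilon)/D$. Since
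$\omega_n(\rho_s)\sim2\log n/\log\rho_s$, we have $k_n\le\omega_n(\rho_s)-1$ for
large $n$, and Theorem \ref{thm:main}(b) applies.
\end{proof}

\subsection{Proof of Corollary \ref{cor:printed}}

\begin{proof}
If $D<\log\rho$, then \eqref{eq:printed} gives $k_n\le(2-\delta)\log n/D$ for
some $\delta>0$ and all large $n$, so Corollary \ref{cor:sharp} applies.
Otherwise equality holds in Jensen's inequality $D\le\log\rho$, and the set
$A=\{f=\rho\}$ has $Q(A)=1$. This means that $P(A)=1/\rho$ and
$Q=P(\,\cdot\mid A)$. By assumption $\rho\ge2$, so $\gamma\le0$, and Theorem
\ref{thm:main}(b) applies with $t=1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:optimal}}

\begin{proof}
When $K$ is the hidden set, $L_K=\rho^{\binom k2}$ almost surely. Thus
\eqref{eq:upper} gives $R(T^*)\le\mu_k$, with $r=\rho$. The sequence
$\omega_n(\rho)$ tends to infinity and its increments tend to $0$, so the
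fractional part of $\omega_n(\rho)+c$ is at most $c/2$ for infinitely many $n$.
Along these $n$ we have $k_n\ge\omega_n(\rho)+c/2$, and $\mu_k\to0$ by
\eqref{eq:stirling}.
\end{proof}

\section{Conclusions and future work}
\label{sec:conc}

Both statistical limits in \cite[Theorem 3.4]{source} follow from the
inequalities \eqref{eq:upper} and \eqref{eq:lower}, which also show that the
Kullback--Leibler divergence determines the threshold. We have not revisited the
spectral tests of \cite{source} or its results under partial information. Our
argument leaves two questions unanswered.
\begin{enumerate}
\item When $Q=P(\,\cdot\mid A)$, the threshold is known down to its additive
constant. For other pairs, Corollary \ref{cor:sharp} gives only the leading
term. What are the lower order terms?
\item Where is the threshold when $D<\infty$ but $\rho_t=\infty$ for every $t>0$?
\end{enumerate}

\appendix
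\section{Appendix}

\subsection{Risk and likelihood ratio}

For any test, $R(T)=\E_0[T+(1-T)L]$, and the integrand is smallest when $T$ is
the indicator of $\{L>1\}$. Since $d\P_1=L\,d\P_0$, it follows that
\begin{equation}\label{eq:risk}
R(T^*)=\E_0\min\{1,L\}=\E_1\min\{1,1/L\}=1-\TV(\P_0,\P_1),
\end{equation}
where $\TV(\P_0,\P_1)=\sup_B|\P_0(B)-\P_1(B)|$.

\subsection{Pinsker's inequality}

Any two probability measures on the same space satisfy
$2\TV(\nu,\nu')^2\le\kl(\nu\|\nu')$; see \cite[Lemma 2.5]{Tsy}. Together with
\eqref{eq:risk}, this gives
\begin{equation}\label{eq:pinsker}
2\big(1-R(T^*)\big)^2\le\E_1\log L .
\end{equation}

\end{document}
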